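# Asymptotic normality of posterior distributions in high-dimensional linear models with adaptively chosen regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with a smooth prior and a known smooth error density, which need not be log-concave. Each regressor is bounded but may otherwise depend on the earlier data in any way. When the parameter is drawn from the prior, we bound the distance of the posterior from normality, with high probability, for all linear functionals and all sample sizes at once. The design enters only through the bound on the regressors and the smallest eigenvalue of the Gram matrix, and the dimension $p$ only through $\log p$. For well-conditioned designs the bound tends to zero if $p=o(n/\log^2n)$, or if $p=o(n/\log n)$ and the errors have exponential tails. The last logarithm cannot be removed. For errors with normal-type tails and $p=o(n/\log^2 n)$, the prior need not be correct: any parameter value will do after a vanishing random perturbation. At an unperturbed value the critical dimension is $n^{1/2}$, up to a logarithm. Below it, given a fractional error moment and enough prior density at the true value, the whole posterior is asymptotically normal. At it, a two-stage design can make the approximation fail for a single functional.

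*Keywords:* adaptive design; Bernstein–von Mises theorem; high dimension; linear model; posterior distribution; stochastic regressors

## 1. Introduction

In the linear model

$$y_i=x_i^{\mathrm T}\beta_0+\epsilon_i,\qquad i=1,2,\ldots, \tag{1.1}$$

let the errors be independent with density $f$, and let each regressor $x_i\in\mathbb R^p$ be selected after $y_1,\ldots,y_{i-1}$ have been seen. Sequential experiments, bandit algorithms and feedback control produce data of this kind. The selection rule cancels from Bayes's formula, so the posterior has the same form as for a fixed design. We ask how large $p$ may be if the posterior is still to be approximately normal with covariance $(\gamma A_n)^{-1}$. Here $A_n=\sum_{i\le n}x_ix_i^{\mathrm T}$ and $\gamma$ is the Fisher information of $f$.

Ghosal (1999) proved such an approximation for non-stochastic regressors. For a well-conditioned design his conditions amount to $p^4\log p/n\to0$. He anticipated that linear functionals would need less and that stochastic regressors could be allowed. He also noted that his condition was more restrictive than those known for frequentist estimates. In various models with independent observations the condition has since been lowered to about $p^3/n\to0$ (Panov and Spokoiny 2015) and $p^2/n\to0$ (Katsevich 2025). Bontemps (2011) treats normal errors. Sáenz and Sur (2026) describe marginals of log-concave posteriors for Gaussian designs with $p$ proportional to $n$.

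For adaptive designs in fixed dimension, Lai and Wei (1982) analysed least squares. Sternby (1977), Rootzén and Sternby (1984) and Hu (1996) proved consistency of Bayes estimates at almost every parameter value. Du *et al.* (2025) proved Bernstein–von Mises theorems for normal errors and for exponential family bandits. In growing dimension, unrestricted adaptivity is known to be costly: the worst-case squared error for one coefficient can be inflated by a factor of at least order $p$ (Khamaru *et al.* 2021; see also Lattimore 2023). Positive results such as those of Lin *et al.* (2023) and Shen *et al.* (2026) restrict the selection rule.

We show that this cost is confined to exceptional parameter values. For smooth $f$, a smooth prior and a bounded, well-conditioned adaptive design, the results are as follows.

1. If $\beta_0$ is drawn from the prior, all linear functionals have asymptotically normal posteriors, simultaneously, for $p$ up to $n$ divided by a logarithmic factor (Theorem 2.1). The underlying inequality needs neither a stability condition nor an upper bound on $A_n$.
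2. For errors with normal-type tails, the same holds when $\beta_0$ is a small random perturbation of an arbitrary point, and the choice of prior has no asymptotic effect (Theorem 2.2).
3. At a fixed $\beta_0$, under mild moment and prior positivity conditions, the whole posterior is asymptotically normal if $(p\log n)^2/n\to0$ (Theorem 2.3). When $p^2\sim n$, even one functional can fail (Proposition 2.1(b)).

The comparison with least squares is reversed. There are designs on which least squares misses a fixed coefficient by order $p^{1/2}$ standard errors at *every* parameter value, while the posterior mean is efficient when $\beta_0$ is drawn from the prior (Proposition 2.1(c)).

These examples show that, beyond $p=n^{1/2}$, no argument valid at each fixed $\beta_0$ can succeed, and that least squares cannot serve as a root-$n$ preliminary estimate. We work instead with the set of all $\beta$ whose residuals pass a countable family of tests for being pure noise. This set carries nearly all the posterior mass, because a posterior draw and the true value have the same joint law with the data (the Nishimori identity). It need not be convex or connected. The main step shows that the gradient of the log-posterior is nevertheless almost affine on it. A coupling of two diffusions turns this into a normal approximation.

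Several tools are borrowed. The tests are indexed by runs of the perceptron (Novikoff 1962), following the covering arguments of Zhang (2002) and Ben-David *et al.* (2009). We use a determinant argument of the kind in Lai and Wei (1982), and the matrix supermartingale of Tropp (2011). Log-concave surrogates for a posterior appear in Nickl and Wang (2024). Integration by parts under the posterior is used by Woodroofe (1989) and Rosa (2026).

Section 2 contains the assumptions, the theorems and their derivation from six lemmas. The lemmas are proved in Section 3. Two appendices give some standard inequalities and the counterexamples.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $L^1$ norm and $\preceq$ for the order on symmetric matrices. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $f$ and may change from line to line.

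## 2. Main results

### 2.1. Set-up and assumptions

**(A1)** The density $f=e^{-\rho}$ is positive, and $\psi=\rho'$ has a derivative satisfying $|\psi'|\le M$ and $|\psi'(z)-\psi'(z')|\le M|z-z'|$.

Student densities (including the Cauchy), the logistic density and finite normal mixtures qualify. By Lemma A.1, $\mathrm E\psi(\epsilon_1)=0$ and $\gamma=\mathrm E\psi^2(\epsilon_1)=\mathrm E\psi'(\epsilon_1)\in(0,M]$.

**(A2)** Each $x_i$ is a measurable function of $(\xi,y_1,\ldots,y_{i-1})$, and $\|x_i\|\le R$. The auxiliary variable $\xi$, the parameter and the errors are mutually independent.

**(A3)** The prior has a density $\pi=e^{-V}$ with $V\in C^2$ and $\|\nabla^2V\|\le b$. It has mean $\bar\beta$, and $\sigma_\pi^4=\int\|\beta-\bar\beta\|^4\,\mathrm d\pi<\infty$.

The next condition is used only for Theorem 2.2. Finite normal mixtures satisfy it.

**(A4)** $\liminf_{|z|\to\infty}\psi'(z)>0$.

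Let $P_{\beta_0}$ be the law for a given $\beta_0$, and $P_\pi$ the joint law when $\beta_0\sim\pi$. The posterior density given $\mathcal F_n=\sigma(\xi,y_1,\ldots,y_n)$ is

$$\pi_n\propto e^{-U_n},\qquad U_n(\beta)=V(\beta)+\sum_{i\le n}\rho(r_i(\beta)),\qquad r_i(\beta)=y_i-x_i^{\mathrm T}\beta .$$

Let $\tilde\beta_n$ be its mean and $\lambda_n$ the smallest eigenvalue of $A_n$. Let $\pi_n^*$ be the posterior density of $v=(\gamma A_n)^{1/2}(\beta-\tilde\beta_n)$. We measure its distance from $N(0,I)$ by the relative Fisher information matrix

$$J_n=\int\{\nabla\log\pi_n^*(v)+v\}\{\nabla\log\pi_n^*(v)+v\}^{\mathrm T}\pi_n^*(v)\,\mathrm dv .$$

Call an integer $l$ *admissible* if $l\ge\log\max(3,p,R\sigma_\pi)$. With $m_f$ the median of $f$, put

$$q(s)=\max\{P(\epsilon_1\ge m_f+s/2),\,P(\epsilon_1\le m_f-s/2)\},\qquad D(s)=-\tfrac12\log[4q(s)\{1-q(s)\}],$$

$$K(l)=l\Big\{1+\sum_{j=0}^l\frac1{D(2^j)}\Big\},\qquad w(z)=\frac{\log(e+z)}{z^{1/2}} .$$

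The function $w$ decreases to zero. The function $D$ increases and satisfies $D(s)\ge c\min(s^2,1)$, so $K(l)\le Cl^2$ always. By Markov's inequality, $K(l)\le Cl\log l$ if $\mathrm E|\epsilon_1|^a<\infty$ for some $a>0$, and $K(l)\le Cl$ if $\mathrm E\exp(|\epsilon_1|^a)<\infty$ for some $a>0$.

In asymptotic statements $f$ is fixed, while everything else may depend on $n$. We call the design *well conditioned* if $R^2=O(p)$ and $\lambda_n/n$ exceeds a positive constant with probability tending to one.

### 2.2. Statements of the results

**Theorem 2.1.** *Assume* (A1)–(A3) *and let $L$ be admissible. With $P_\pi$-probability at least $1-e^{-L}$, for every $n$ such that $\lambda_n\ge C\{R^2K(L)+b\}$,*

$$\|J_n\|^{1/2}\le\omega_n:=C\Big\{w\Big(\frac{\lambda_n}{R^2K(L)}\Big)+\frac b{\lambda_n}+e^{-L}\Big\}. \tag{2.1}$$

*On the same event and for the same $n$, every $k\times p$ matrix $Q$ of rank $k$ satisfies*

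$$\big\|\mathcal L(Q\beta\mid\mathcal F_n)-N(Q\tilde\beta_n,\ \gamma^{-1}QA_n^{-1}Q^{\mathrm T})\big\|_1\le k^{1/2}\omega_n, \tag{2.2}$$

*where $\mathcal L(\cdot\mid\mathcal F_n)$ is the posterior law. Moreover, for every $a\neq 0$, the ratio of the posterior standard deviation of $a^{\mathrm T}\beta$ to $(a^{\mathrm T}A_n^{-1}a/\gamma)^{1/2}$ is within $\omega_n$ of one.*

For example, take a well-conditioned design and a prior with independent coordinates from a fixed density satisfying (A3). Choose $L$ of order $\log n$. Then $\omega_n\to0$ in probability in each of the following cases:

- $p\log n/n\to0$, for errors with exponential tails;
- $p\log n\log\log n/n\to0$, for Student errors;
- $p\log^2n/n\to0$, for any $f$ satisfying (A1).

For $k$ functionals jointly, $kp\log^4n/n\to0$ is enough.

**Theorem 2.2.** *Assume* (A1)–(A4) *and let $L\ge\log n$ be admissible. Let $\pi'=e^{-V'}$ be a second prior, possibly improper, with $V'\in C^2$ and $\|\nabla^2V'\|\le b$. Denote its posterior by $\pi_n'$ and its posterior mean by $\tilde\beta_n'$, and put $\Delta^2=\int\|\nabla V-\nabla V'\|^2\,\mathrm d\pi$. Suppose that $P_\pi(\lambda_n\ge\lambda)\to1$ for numbers $\lambda$ such that $(R^2L^2+b+\Delta^2)/\lambda\to0$. Then, in $P_\pi$-probability,*

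$$\|\pi_n'-\pi_n\|_1\to0,\qquad \|A_n^{1/2}(\tilde\beta_n'-\tilde\beta_n)\|\to0 .$$

*Hence* (2.2) *holds for $\pi_n'$ and $\tilde\beta_n'$ up to a term $o_p(1)$ that does not depend on $Q$.*

Here $\pi'$ is the prior in use, and $\pi$ only describes how $\beta_0$ arises. Let $\pi'$ be flat, or a product of a fixed density whose logarithm has bounded first and second derivatives. Take $\pi=N(\beta_*,\tau^2I)$, with $\beta_*$ arbitrary and $\tau\le1$. For a well-conditioned design the hypotheses reduce to $p\log^2n/n\to0$ and $p/(n\tau^2)\to0$, which allows $\tau\to0$.

**Theorem 2.3.** *Assume* (A1)–(A3) *and $\mathrm E|\epsilon_1|^a<\infty$ for some $a>0$. Let $\beta_0$ be non-random, and let $R$, $R^{-1}$, $\sigma_\pi$, $\|\beta_0-\bar\beta\|$ and $\pi(\beta_0)^{-1/p}$ be bounded by a fixed power of $n$. Suppose that $P_{\beta_0}(\lambda_n\ge\lambda)\to1$ for numbers $\lambda$ such that $(pR^2\log^2n+p^{1/2}b)/\lambda\to0$. Then $\|\pi_n^*-N(0,I)\|_1\to0$ in $P_{\beta_0}$-probability.*

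We now state the lemmas. In them and in all proofs we shift and rescale $\beta$ so that $\bar\beta=0$ and $R=1$. For $\delta\ne0$, write $\|\delta\|_n^2=\delta^{\mathrm T}A_n\delta$ and $\Lambda(\delta)=\|\delta\|_n^2/\|\delta\|^2$, so that $\Lambda(\delta)\ge\lambda_n$.

For integers $t\ge0$, let

$$\mathcal T_t=\{i\ge1:\ x_i^{\mathrm T}(I+A_{i-1})^{-1}x_i\ge2^{-t}\},\qquad N_t=4^{t+1}p .$$

A *code* $\kappa$ consists of an integer $t\ge0$, a scale $s=2^j$ with $j\in\mathbb Z$, a number $m\ge1$, integers $1\le k_1<\cdots<k_m\le N_t$ and signs $e_1,\ldots,e_m$. Its length is $H(\kappa)=t+|j|+m\log(2eN_t)$. There are at most $(2N_t)^m$ codes with given $(t,j,m)$, so $\sum_\kappa e^{-H(\kappa)}\le2$.

The $k_r$th element $i_r$ of $\mathcal T_t$, if it exists, is called *marked*. The *predictions* of the code are

$$\hat u_i=s\sum_{r:\,i_r<i}e_r\,x_{i_r}^{\mathrm T}x_i\quad\text{for unmarked }i\in\mathcal T_t,\qquad \hat u_i=0\quad\text{otherwise}.$$

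For a fixed code, $\hat u_i$ depends only on $x_1,\ldots,x_i$. The first lemma says that any vector of fitted values, even one chosen with hindsight, is tracked by the predictions of a short code.

**Lemma 2.1.** *Let $u_i=x_i^{\mathrm T}\delta$ and $s=2^j<\max_{i\le n}|u_i|$. There is a code of scale $s$ such that $|u_i-\hat u_i|\le s$ for all unmarked $i\le n$, and*

$$m\le\|\delta\|^2/s^2,\qquad H(\kappa)\le|j|+Cm\log[2p\{1+\Lambda(\delta)\}\|\delta\|^2/s^2].$$

Put $W_n(\beta)=\sum_{i\le n}\{\psi'(r_i(\beta))-\gamma\}x_ix_i^{\mathrm T}$. For admissible $l$, let $G_{n,l}$ be the set of $\beta$ with the following three properties.

**(G1)** $\|\beta\|\le e^{6l}$.

**(G2)** For all integers $j\ge0$, $\ \pm W_n(\beta)\preceq2M\{2^{-j}A_n+2^j(21l+j)I\}$.

**(G3)** Let $\kappa$ be any code, $s$ its scale and $S=\{i\le n:\hat u_i\ge2s\}$. If $D(s)\,\#S>H(\kappa)+20l$, then fewer than half of the $i\in S$ have $r_i(\beta)\ge m_f+s/2$, and fewer than half have $r_i(\beta)\le m_f-s/2$.

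These sets are determined by the data and increase with $l$.

**Lemma 2.2.** *For admissible $l$, $P_\pi(\beta_0\in G_{n,l}\text{ for all }n)\ge1-e^{-18l}$. The same bound holds under $P_{\beta_0}$ if $\|\beta_0\|\le e^{6l}$.*

The next lemma is the main step.

**Lemma 2.3.** *Let $\lambda_n>0$ and let $\beta\ne\beta'$ belong to $G_{n,l}$. Put $\delta=\beta'-\beta$ and $\Xi=\nabla U_n(\beta')-\nabla U_n(\beta)-\gamma A_n\delta$. Then*

$$\|A_n^{-1/2}\Xi\|\le\{Cw(\lambda_n/K(l))+b/\lambda_n\}\|\delta\|_n, \tag{2.3}$$

$$|\delta^{\mathrm T}\Xi|\le\{Cw(\Lambda(\delta)/K(l))+b/\lambda_n\}\|\delta\|_n^2. \tag{2.4}$$

**Lemma 2.4.** *For admissible $L$ there are events $E_n\in\mathcal F_n$ with $P_\pi(\bigcap_nE_n)\ge1-e^{-L}$ such that, on $E_n\cap\{\lambda_n\ge Cb\}$,*

$$\pi_n(G_{n,L}^c)\le e^{-L},\qquad\int\inf_{\beta'\in G_{n,L}}\|\beta-\beta'\|_n^2\,\mathrm d\pi_n(\beta)\le Ce^{-2L}.$$

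The following lemma assumes nothing about the shape of $G$.

**Lemma 2.5.** *Let $\mu=e^{-U}$ be a probability density on $\mathbb R^p$ with finite second moments. Suppose that $T(z)=\nabla U(z)-z$ is $M'$-Lipschitz on $\mathbb R^p$ and $\theta$-Lipschitz on a non-empty set $G$, where $\theta\le\frac12\le M'$. Put $d^2=\int\operatorname{dist}(z,G)^2\,\mathrm d\mu$. Then*

$$\|\operatorname{cov}_\mu(T)\|^{1/2}\le2^{1/2}\theta+4M'd .$$

The last lemma is needed only for Theorem 2.2.

**Lemma 2.6.** *Under* (A4)*, the sets $G_{n,l}$ can be replaced by smaller ones for which Lemmas 2.2–2.4 remain true and the following also holds. If $n\le e^L$ and $\lambda_n\ge CL^2$, then for all $\beta\in G_{n,L}$ and all $\delta\in\mathbb R^p$, with $r_i=r_i(\beta)$ and $u_i=x_i^{\mathrm T}\delta$,*

$$\sum_{i\le n}\{\rho(r_i-u_i)-\rho(r_i)+\psi(r_i)u_i\}\ge c\|\delta\|_n^2. \tag{2.5}$$

### 2.3. Proofs of the theorems

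We use the coordinates $z=(\gamma A_n)^{1/2}\beta$, up to a translation. In these coordinates $\mu=e^{-U}$ denotes the posterior density, $G$ the image of $G_{n,L}$, and $T(z)=\nabla U(z)-z$. When $\lambda_n\ge b$ we have $\|\nabla^2U\|\le M_1:=(M+1)/\gamma$.

**Proof of Theorem 2.1.** Work on $E_n$. By (2.3), $T$ is $\theta$-Lipschitz on $G$ with $\theta=C\{w(\lambda_n/K(L))+b/\lambda_n\}$. The assumed lower bound on $\lambda_n$ makes $\theta\le\frac12$. Lemma 2.4 gives $d\le Ce^{-L}$. Since $\nabla U$ has posterior mean zero, $J_n=\operatorname{cov}_\mu(T)$. So (2.1) follows from Lemma 2.5.

For (2.2), an affine change of variables reduces the problem to comparing the law of $Q_0v$ with $N(0,I_k)$, where $Q_0$ has $k$ orthonormal rows. The score of $Q_0v$ is the conditional expectation of $Q_0\nabla\log\pi_n^*(v)$ given $Q_0v$. By Jensen's inequality, the Fisher information of $Q_0v$ relative to $N(0,I_k)$ is at most $\operatorname{tr}(Q_0J_nQ_0^{\mathrm T})\le k\omega_n^2$. Now apply (A.1).

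Finally, let $a$ be a unit vector and $\sigma^2$ the posterior variance of $a^{\mathrm T}z$. Since $\operatorname{cov}(a^{\mathrm T}z,a^{\mathrm T}\nabla U)=1$,

$$\omega_n^2\ge\operatorname{var}(a^{\mathrm T}\nabla U)-2+\sigma^2\ge(\sigma-\sigma^{-1})^2\ge(\sigma-1)^2.\qquad\square$$

**Proof of Theorem 2.2.** Use the smaller sets of Lemma 2.6 and work on $E_n\cap\{\lambda_n\ge\lambda\}$. Let $\mu'=e^{-U'}$ be the second posterior in the coordinates $z$. By (2.5) and $b/\lambda\to0$, it is proper, and there is $c_1>0$ such that

$$\tilde U(y):=\sup_{z\in G}\Big\{U'(z)+\nabla U'(z)^{\mathrm T}(y-z)+\frac{c_1}2\|y-z\|^2\Big\}\le U'(y)\quad\text{for all }y.$$

Equality holds on $G$, and $\tilde U-c_1\|\cdot\|^2/2$ is convex.

Fix $z\in G$ and subtract from $\tilde U$ the tangent plane of $U'$ at $z$. The result is a convex function lying between $0$ and $M_1\|y-z\|^2/2$, so its gradient at $y$ has norm at most $2M_1\|y-z\|$. It follows that $\|\nabla\tilde U-\nabla U'\|\le3M_1\operatorname{dist}(\cdot,G)$ almost everywhere.

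Let $\nu$ be the density proportional to $e^{-\tilde U}$. By (A.1) and Lemma 2.4,

$$\|\mu-\nu\|_1^2\le c_1^{-1}\int\|\nabla U-\nabla\tilde U\|^2\,\mathrm d\mu\le\frac C\lambda\int\|\nabla V-\nabla V'\|^2\,\mathrm d\pi_n+Ce^{-2L}.$$

The last integral has expectation $\Delta^2$. Hence $\|\mu-\nu\|_1\to0$ and $\nu(G)\to1$ in probability.

Since $e^{-U'}\le e^{-\tilde U}$ with equality on $G$, we have $\mu'\le\nu/\nu(G)$ pointwise. Therefore $\|\mu'-\nu\|_1\to0$, and by (A.2) the covariance matrix of $\mu'$ is at most $\{c_1\nu(G)\}^{-1}I$. The covariance matrix of $\mu$ is bounded by Theorem 2.1. Lemma A.2 gives the assertion about the means. $\square$

**Proof of Theorem 2.3.** Since $\lambda_n\le n$, we have $p,b,\lambda\le n$ eventually. Put $L_0=p\log n$, and write KL for the Kullback–Leibler divergence. With $\pi_0=N(\beta_0,I/n)$, Jensen's inequality gives, for the laws restricted to $\mathcal F_n$,

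$$\mathrm{KL}(P_{\beta_0},P_\pi)\le\mathrm{KL}(\pi_0,\pi)+\int\mathrm{KL}(P_{\beta_0},P_\beta)\,\mathrm d\pi_0(\beta)\le\frac p2\log n+V(\beta_0)+\frac{bp}{2n}+\frac M2=O(L_0).$$

Choose $L$ with $L/L_0\to\infty$ so slowly that $K(L)/\lambda\to0$. This is possible because $K(L)\le CL\log L$. By the data processing inequality,

$$P_{\beta_0}(E_n^c)\le\frac{\mathrm{KL}(P_{\beta_0},P_\pi)+\log2}{\log\{1/P_\pi(E_n^c)\}}=O(L_0/L)\to0 .$$

Thus the conclusions of Lemma 2.4 and Theorem 2.1 hold at time $n$ with $P_{\beta_0}$-probability tending to one. By Lemma 2.2 we may also assume that $\beta_0\in G_{n,l}\subset G_{n,L}$ for an admissible $l$ of order $\log n$. Place the origin of $z$ at $\beta_0$.

*Localization.* The likelihood ratio of $P_\pi$ to $P_{\beta_0}$ on $\mathcal F_n$ is $O_p(1)$ by Markov's inequality. Hence

$$U(0)\le V(\beta_0)+\tfrac12\log\det(\gamma A_n)+O_p(1)\le O_p(L_0).$$

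The bound on $\nabla^2U$ gives

$$1=\int e^{-U}\ge c^{\,p}\exp\{-U(0)+\|\nabla U(0)\|^2/(2M_1)\},$$

so $\|\nabla U(0)\|^2=O_p(L_0)$. By (2.3), $\|z\|\le2\|\nabla U(z)-\nabla U(0)\|$ on $G$. Since $\int\|\nabla U\|^2\,\mathrm d\mu\le M_1p$, the ball $F=\{\|z\|^2\le L\}$ satisfies $\mu(F)\to1$ in probability.

*The Hessian on $F$.* We have

$$\gamma(\nabla^2U-I)=A_n^{-1/2}\Big\{W_n(\beta_0)+\sum_{i\le n}a_ix_ix_i^{\mathrm T}+\nabla^2V\Big\}A_n^{-1/2},\qquad a_i=\psi'(r_i(\beta))-\psi'(\epsilon_i).$$

We bound the squared Frobenius norms of the three terms. For the first, (G2) at level $l$, with $2^j$ of order $(\lambda/\log n)^{1/2}$, gives $O(p\log n/\lambda)$. For the second, the numbers $h_{ik}=x_i^{\mathrm T}A_n^{-1}x_k$ form a projection matrix, so on $F$

$$\sum_{i,k}a_ia_kh_{ik}^2\le\sum_ia_i^2h_{ii}\le CL/\lambda .$$

The third contributes at most $pb^2/\lambda^2$. So the supremum $\theta$ over $F$ of the Frobenius norm of $\nabla T$ tends to zero.

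*Conclusion.* Let $\mu_F$ be $\mu$ conditioned on $F$. Put $\bar T=\int T\,\mathrm d\mu_F$ and $\nu=N(-\bar T,I)$, and let $\nu_F$ be $\nu$ conditioned on $F$. By (A.1) for $\nu_F$ and (A.2) for $\mu_F$,

$$\|\mu_F-\nu_F\|_1^2\le\int\|T-\bar T\|^2\,\mathrm d\mu_F\le2\theta^2 .$$

Moreover, $\|\bar T\|\le\|\nabla U(0)\|+\theta L^{1/2}=o_p(L^{1/2})$ and $p=o(L)$, so $\nu(F)\to1$. Thus $\|\mu-\nu\|_1\to0$ in probability. Both laws have bounded covariance matrices, so Lemma A.2 allows us to replace $-\bar T$ by the mean of $\mu$. $\square$

### 2.4. Some remarks

The posterior at a finite stopping time $N$ is $\pi_N$. Averaging (2.2) over the data therefore gives the following.

**Corollary 2.1.** *Assume* (A1)–(A3) *along a sequence of problems, with admissible $L\to\infty$. Let $N$ be a finite stopping time such that $\lambda_N/\{R^2K(L)+b\}\to\infty$ in $P_\pi$-probability, and let $a\ne0$ be $\mathcal F_N$-measurable. Then, under $P_\pi$,*

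$$\frac{\gamma^{1/2}a^{\mathrm T}(\tilde\beta_N-\beta_0)}{(a^{\mathrm T}A_N^{-1}a)^{1/2}}\to N(0,1)\quad\text{in distribution}.$$

**Remark 2.1.** The resulting intervals have the right coverage on average over $\pi$, in the sense of Woodroofe (1989). We do not claim coverage at each parameter value, which can fail under adaptive sampling even in fixed dimension (Du *et al.* 2025).

The next result, proved in Appendix 2, marks the limits of the theorems. We say that the approximation *fails* for $a^{\mathrm T}\beta$ if, with probability tending to one, its posterior stays a fixed $L^1$ distance away from every normal law with variance $a^{\mathrm T}A_n^{-1}a/\gamma$.

**Proposition 2.1.** *Let the prior be $N(0,I)$ and let $p\to\infty$. There is a density $f$ satisfying* (A1) *and* (A4) *for which* (a) *and* (b) *hold.*

(a) *For a well-conditioned fixed design with $n\sim\frac14p\log p$, the approximation fails under $P_\pi$ for some data-dependent coordinate of $\beta$.*

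(b) *For a well-conditioned two-stage design with $n=p^2+p$, the approximation fails under $\beta_0=0$ for $x_n^{\mathrm T}\beta$.*

(c) *Let $f$ be any non-normal density satisfying* (A1)*, with mean zero and finite variance, and let $n/p\to\infty$ through integers. There is a well-conditioned two-stage design with $(A_n^{-1})_{11}=3/n$ such that, at every $\beta_0$, the least squares estimate satisfies $(n/p)^{1/2}(\hat\beta_1-\beta_{01})\to-c$ in probability.*

In (c), Corollary 2.1 applies to the posterior mean of $\beta_1$ as soon as $p\log n\log\log n/n\to0$.

**Remark 2.2.** Unlike Ghosal (1999), we need no compactness of the parameter space. In other respects our assumptions are stronger than his. The derivative bounds in (A1) and (A3) are global, and we use $R^2/\lambda_n$, which is an upper bound for the maximal leverage. An unknown scale parameter and non-smooth densities such as the Laplace are not covered.

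## 3. Proof of the lemmas

**Proof of Lemma 2.1.** We first show that $\#\mathcal T_t\le N_t$. Start from $I$ and add $x_ix_i^{\mathrm T}$ for the first $N$ elements $i$ of $\mathcal T_t$, in order. Just before step $i$ the running matrix is at most $I+A_{i-1}$, so that step multiplies its determinant by at least $1+2^{-t}$. The final trace is at most $p+N$. Hence

$$N2^{-t-1}\le N\log(1+2^{-t})\le p\log(1+N/p)\le(Np)^{1/2},$$

which gives $N\le N_t$.

Let $t$ be the least integer with $2^t\ge\{1+\Lambda(\delta)\}\|\delta\|^2/s^2$. It is positive because $s<\|\delta\|$. For $i\le n$ outside $\mathcal T_t$, the Cauchy–Schwarz inequality gives $u_i^2\le2^{-t}\delta^{\mathrm T}(I+A_{i-1})\delta\le s^2$. So the prediction $\hat u_i=0$ is accurate enough for these $i$.

Now run through the $i\le n$ in $\mathcal T_t$, maintaining a vector $\hat\delta$ that starts at $0$. If $|x_i^{\mathrm T}(\delta-\hat\delta)|>s$, mark $i$, record the sign $e_r$ of $x_i^{\mathrm T}(\delta-\hat\delta)$, and add $se_rx_i$ to $\hat\delta$. Each such step reduces $\|\delta-\hat\delta\|^2$ by more than $s^2$, so $m\le\|\delta\|^2/s^2$. There is at least one step, because $\max|u_i|>s$.

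The ranks in $\mathcal T_t$ of the marked indices, together with the signs, form a code. At unmarked $i\in\mathcal T_t$ its prediction is $x_i^{\mathrm T}\hat\delta$, which is within $s$ of $u_i$. The bound on $H(\kappa)$ follows from the choice of $t$. $\square$

**Proof of Lemma 2.2.** At $\beta_0$ the residuals are the errors. We use the filtration generated by $\xi$, $\beta_0$ and the successive errors, for which $x_i$ and $\hat u_i$ are predictable. Under $P_\pi$, (G1) fails with probability at most $\sigma_\pi^4e^{-24l}\le e^{-20l}$.

For (G2), put $\zeta_i=\pm\{\psi'(\epsilon_i)-\gamma\}/(2M)$ and $\theta=2^{-j}$. The $\zeta_i$ are centred and bounded by one. Conditionally on the past, therefore, $\log\mathrm E\exp(\theta\zeta_ix_ix_i^{\mathrm T})\preceq\theta^2x_ix_i^{\mathrm T}$. By Lieb's concavity theorem, as in Tropp (2011), the process

$$\operatorname{tr}\exp\Big(\theta\sum_{i\le n}\zeta_ix_ix_i^{\mathrm T}-\theta^2A_n\Big)$$

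is a supermartingale starting at $p\le e^l$. By the maximal inequality, the probability that it ever exceeds $e^{21l+j}$ is at most $e^{-20l-j}$. Summing over $j$ and both signs bounds the probability that (G2) ever fails by $4e^{-20l}$.

For (G3), fix a code and one of the two tail events. Consider the product over $i\in S$ of factors equal to $\{2q(s)\}^{-1}$ when $\epsilon_i$ lies in that tail, and to $[2\{1-q(s)\}]^{-1}$ otherwise. The tail has probability at most $q(s)<\frac12$, so this product is a supermartingale in $n$ starting at one. If at least half of these $\epsilon_i$ lie in the tail, the product is at least $\exp\{D(s)\#S\}$. So the probability that (G3) ever fails is at most $2\sum_\kappa e^{-H(\kappa)-20l}\le4e^{-20l}$.

The total is $9e^{-20l}$, which is at most $e^{-18l}$ since $l\ge2$. $\square$

**Proof of Lemma 2.3.** Write $K=K(l)$, $\Lambda=\Lambda(\delta)$, $g=\log(e+\Lambda/K)$ and $u_i=x_i^{\mathrm T}\delta$. We first prove that

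$$\sum_{i\le n}\min(u_i^2,u_i^4)\le CKg^2\|\delta\|^2=Cw^2(\Lambda/K)\|\delta\|_n^2. \tag{3.1}$$

Let $s_0$ be the largest power of two not exceeding $\min\{1,(K/\Lambda)^{1/2}\}$. Let $s$ be a power of two with $s_0\le s<\max|u_i|$, and take the code of Lemma 2.1. We have $s<\|\delta\|\le2e^{6l}$, $p\le e^l$ and $K\le Cl^2$. Hence $H(\kappa)+20l\le Cmlg$.

Let $S$ be as in (G3). Every $i\in S$ is unmarked, so $r_i(\beta)-r_i(\beta')=u_i\ge s$. Thus each $i\in S$ satisfies

$$r_i(\beta)\ge m_f+s/2\qquad\text{or}\qquad r_i(\beta')\le m_f-s/2 .$$

One of these alternatives holds for at least half of $S$. Both points satisfy (G3), so $D(s)\#S\le Cmlg$. Every $i\le n$ with $u_i\ge3s$ is marked or belongs to $S$. Exchanging $\beta$ and $\beta'$ handles the negative $u_i$, and we obtain

$$\#\{i\le n:|u_i|\ge3s\}\le C\,\frac{\|\delta\|^2}{s^2}\Big\{1+\frac{lg}{D(s)}\Big\}.$$

The indices with $3s\le|u_i|<6s$ therefore contribute at most $C\|\delta\|^2\min(1,s^2)\{1+lg/D(s)\}$ to the sum in (3.1). We add up three ranges.

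- Indices with $|u_i|<3s_0$ contribute at most $9s_0^2\|\delta\|_n^2\le9K\|\delta\|^2$.
- There are at most $Cg$ scales in $[s_0,1)$. Since $D(s)\ge cs^2$ there, they contribute at most $Clg^2\|\delta\|^2$.
- The remaining scales are $2^j$ with $0\le j\le10l$. Since $D$ increases, they contribute at most $CKg\|\delta\|^2$.

This proves (3.1).

Next, for every $a\ne0$,

$$|a^{\mathrm T}W_n(\beta)a|\le Cw(\Lambda(a)/K)\|a\|_n^2. \tag{3.2}$$

If $\Lambda(a)\ge K$, this follows from (G2) with $2^j\le(\Lambda(a)/K)^{1/2}<2^{j+1}$. Otherwise it follows from $|\psi'-\gamma|\le2M$. In particular, $\|A_n^{-1/2}W_n(\beta)A_n^{-1/2}\|\le Cw(\lambda_n/K)$.

Finally, with $r_i=r_i(\beta)$,

$$\Xi=\nabla V(\beta')-\nabla V(\beta)+W_n(\beta)\delta+\sum_{i\le n}\alpha_ix_i,\qquad\alpha_i=\psi(r_i)-\psi(r_i-u_i)-\psi'(r_i)u_i .$$

By (A1), $|\alpha_i|\le2M\min(|u_i|,u_i^2)$. Also $\|A_n^{-1/2}\sum\alpha_ix_i\|^2\le\sum\alpha_i^2$, and

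$$\|A_n^{-1/2}\{\nabla V(\beta')-\nabla V(\beta)\}\|\le(b/\lambda_n)\|\delta\|_n .$$

Combining these bounds with (3.1) and (3.2) gives (2.3) and (2.4). $\square$

**Proof of Lemma 2.4.** Let $l_n(\beta)$ be the least $l\ge L$ with $\beta\in G_{n,l}$, or $\infty$ if there is none. Put $l_*=\sup_nl_n(\beta_0)$ and $G=G_{n,L}$. By Lemma 2.2,

$$\mathrm E\big(l_*^41\{l_*>L\}\big)\le\sum_{l>L}l^4e^{-18(l-1)}\le e^{-15L}.$$

Also $\mathrm E\|\beta_0\|^4\le e^{4L}$. Let $E_n$ be the event that

$$\int_{G^c}l_n^4\,\mathrm d\pi_n\le e^{-13L}\qquad\text{and}\qquad\int\|\beta\|^4\,\mathrm d\pi_n\le e^{6L}.$$

These integrals are bounded by the martingales $\mathrm E(l_*^41\{l_*>L\}\mid\mathcal F_n)$ and $\mathrm E(\|\beta_0\|^4\mid\mathcal F_n)$ respectively. The maximal inequality gives $P_\pi(\bigcap E_n)\ge1-2e^{-2L}\ge1-e^{-L}$. On $E_n$ we have $\pi_n(G^c)\le e^{-13L}$.

Put $\Gamma(\beta)=\|A_n^{-1/2}\nabla U_n(\beta)\|$. Take $\beta'\in G$ and $\beta\notin G$ with $l=l_n(\beta)<\infty$, and let $\delta=\beta'-\beta$. If $\Lambda(\delta)\ge CK(l)$ with $C$ large, then (2.4) gives $|\delta^{\mathrm T}\Xi|\le\gamma\|\delta\|_n^2/2$, and so $\gamma\|\delta\|_n/2\le\Gamma(\beta)+\Gamma(\beta')$. Otherwise $\|\delta\|_n^2\le Cl^2\|\delta\|^2$. In both cases,

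$$\|\beta-\beta'\|_n^2\le C\{l_n^2(\beta)\|\beta-\beta'\|^2+\Gamma^2(\beta)+\Gamma^2(\beta')\}.$$

By Lemma A.1, $\int\Gamma^4\,\mathrm d\pi_n\le Cp^2$. Integrate the last display over $G^c\times G$ with respect to $\pi_n\otimes\pi_n$, and divide by $\pi_n(G)\ge\frac12$. By the Cauchy–Schwarz inequality the result is at most $Ce^{-13L/2}(e^{3L}+p)\le Ce^{-2L}$. $\square$

**Proof of Lemma 2.5.** By Kirszbraun's theorem, the restriction of $T$ to $G$ has a $\theta$-Lipschitz extension $\tilde T:\mathbb R^p\to\mathbb R^p$. Then $\|T-\tilde T\|\le2M'\operatorname{dist}(\cdot,G)$. With a single Brownian motion $B$, solve

$$\mathrm dX_t=-\{X_t+T(X_t)\}\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad\mathrm dZ_t=-\{Z_t+\tilde T(Z_t)\}\,\mathrm dt+\sqrt2\,\mathrm dB_t,$$

where $X_0\sim\mu$ is independent of $B$ and $Z_0=0$. Both drifts are Lipschitz. The first equation is the Langevin equation of $\mu$, so $X_t\sim\mu$ for every $t$.

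The noise cancels in $X_t-Z_t$. Since $\theta\le\frac12$, Gronwall's inequality gives

$$\|X_t-Z_t\|\le e^{-t/2}\|X_0\|+\int_0^te^{-(t-s)/2}\|(T-\tilde T)(X_s)\|\,\mathrm ds .$$

Hence $\limsup_{t\to\infty}(\mathrm E\|X_t-Z_t\|^2)^{1/2}\le4M'd$.

By the same argument, adding an absolutely continuous path $h$ with $h(0)=0$ to $B$ changes $Z_t$ by at most

$$\sqrt2\int_0^te^{-(t-s)/2}\|h'(s)\|\,\mathrm ds\le\sqrt2\,\|h'\|_{L^2}.$$

A functional that is $K$-Lipschitz with respect to $\|h'\|_{L^2}$ has variance at most $K^2$, by the Gaussian Poincaré inequality (Bogachev 1998, Chapter 5). So $\operatorname{var}\{a^{\mathrm T}\tilde T(Z_t)\}\le2\theta^2$ for every unit vector $a$.

Now write

$$T(X_t)=\tilde T(Z_t)+\{\tilde T(X_t)-\tilde T(Z_t)\}+(T-\tilde T)(X_t)$$

and let $t\to\infty$. The standard deviation of $a^{\mathrm T}T$ under $\mu$ is then at most $2^{1/2}\theta+4\theta M'd+2M'd$, which gives the result. $\square$

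**Proof of Lemma 2.6.** The $i$th term of (2.5) equals $u_i^2B(r_i,u_i)$, where

$$B(r,u)=\int_0^1(1-t)\psi'(r-tu)\,\mathrm dt,\qquad|B|\le M/2 .$$

Let $\bar B(u)=\mathrm EB(\epsilon_1,u)$. This function is continuous and $\bar B(0)=\gamma/2$. It is positive, because $u^2\bar B(u)$ is the Kullback–Leibler divergence between $f$ and a translate of $f$. By (A4), $B(r,u)$ is bounded away from zero for large $|u|$, uniformly in $r$. So there are $c,u_0>0$ such that $\bar B\ge2c$ everywhere and $B(r,u)\ge2c$ for $|u|\ge u_0$.

Let $\chi(z)=(1-|\log_2z|)_+$, with $\chi(0)=0$. For each power of two $\sigma$, put

$$F_\sigma(r,u)=\chi(|u|/\sigma)(u/\sigma)^2\{B(r,u)-\bar B(u)\}.$$

Then $\sum_\sigma\sigma^2F_\sigma=u^2(B-\bar B)$, $|F_\sigma|\le4M$ and $\mathrm EF_\sigma(\epsilon_1,u)=0$. Since $|\partial_u(u^2B)|\le M|u|$, the function $F_\sigma$ is $(C/\sigma)$-Lipschitz in $u$.

Fix a power of two $\eta\le\frac14$, to be chosen in terms of $f$. Add the following to the definition of $G_{n,l}$.

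**(G4)** For every code $\kappa$, with scale $s$ and $\sigma=s/\eta$,

$$\sum_{i\le n}F_\sigma(r_i(\beta),\hat u_i)\ge-\eta\,\#\{i\le n:\sigma/2\le|\hat u_i|\le2\sigma\}-8M^2\eta^{-1}\{H(\kappa)+20l\}.$$

Apply Hoeffding's lemma with parameter $\eta/(8M^2)$, and then the maximal inequality. The probability that (G4) ever fails at $\beta_0$ is at most $\sum_\kappa e^{-H(\kappa)-20l}\le2e^{-20l}$. As $11e^{-20l}\le e^{-18l}$, Lemmas 2.2–2.4 are unaffected.

We prove (2.5) in three cases.

If $\|\delta\|\le\eta$, then $B(r_i,u_i)\ge\psi'(r_i)/2-M\eta$. By (3.2), the sum in (2.5) is at least $\{2c-M\eta-Cw(\lambda_n/K(L))\}\|\delta\|_n^2$.

If $\|\delta\|\ge n^{1/2}$, the sum is at least $2c\|\delta\|_n^2-Mnu_0^2\ge(2c-Mu_0^2/\lambda_n)\|\delta\|_n^2$.

Now let $\eta<\|\delta\|<n^{1/2}$. The sum is at least $2c\|\delta\|_n^2+\sum_\sigma\sigma^2\sum_iF_\sigma(r_i,u_i)$. Scales $\sigma>2\|\delta\|$ contribute nothing. Scales $\sigma<n^{-1/2}\|\delta\|$ together contribute at most $4M\|\delta\|^2$ in absolute value. At most $CL$ scales remain.

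For a remaining scale, either $\max|u_i|\le\eta\sigma$ and its contribution vanishes, or Lemma 2.1 applies with $s=\eta\sigma$. In the second case the code satisfies $H(\kappa)+20L\le C_\eta L\|\delta\|^2/\sigma^2$, because $\Lambda(\delta)\le n\le e^L$.

Let $n_\sigma=\#\{i\le n:\sigma/4\le|u_i|\le4\sigma\}$. Replacing $u_i$ by $\hat u_i$ changes $F_\sigma(r_i,\cdot)$ by at most $4M$ at a marked index, by at most $C\eta$ at an unmarked index counted in $n_\sigma$, and not at all elsewhere. Hence (G4) gives

$$\sigma^2\sum_iF_\sigma(r_i,u_i)\ge-C\eta\sigma^2n_\sigma-C_\eta L\|\delta\|^2 .$$

Since $\sum_\sigma\sigma^2n_\sigma\le C\|\delta\|_n^2$, the sum in (2.5) is at least $(2c-C\eta-C_\eta L^2/\lambda_n)\|\delta\|_n^2$.

In all three cases (2.5) follows on taking first $\eta$ small and then $\lambda_n/L^2$ large. $\square$

## Appendix 1

Let $\nu=e^{-U}$ be a probability density on a convex set, with $U-c_1\|\cdot\|^2/2$ convex. Pinsker's inequality and the logarithmic Sobolev and Poincaré inequalities (Bobkov and Ledoux 2000) give

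$$\|\mu-\nu\|_1^2\le2\,\mathrm{KL}(\mu,\nu)\le c_1^{-1}\int\|\nabla\log(\mu/\nu)\|^2\,\mathrm d\mu, \tag{A.1}$$

$$\operatorname{var}_\nu(g)\le c_1^{-1}\int\|\nabla g\|^2\,\mathrm d\nu, \tag{A.2}$$

for weakly differentiable probability densities $\mu$ and functions $g$ on that set.

**Lemma A.1.** *Let $e^{-U}$ be a probability density on $\mathbb R^p$ with $\|\nabla^2U\|\le M'$. Then $\mathrm E\|\nabla U\|^4\le CM'^2p^2$, $\mathrm E\nabla U=0$ and $\mathrm E(\nabla U\nabla U^{\mathrm T})=\mathrm E\nabla^2U$. If the second moments are finite, then also $\mathrm E(z\nabla U^{\mathrm T})=I$.*

**Proof.** We have $U(z-a)\le U(z)-a^{\mathrm T}\nabla U(z)+M'\|a\|^2/2$. Exponentiating and integrating gives $\mathrm E\exp(a^{\mathrm T}\nabla U)\le\exp(M'\|a\|^2/2)$, which implies the moment bound. The identities follow by integration by parts against smooth cut-off functions. $\square$

**Lemma A.2.** *If two laws have covariance matrices at most $\sigma^2I$ and $L^1$ distance $t\le\frac12$, then their means are at distance at most $2\sigma t^{1/2}$.*

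**Proof.** Let $h$ be the distance between the means. Project on the direction of their difference and centre at one of them. The Cauchy–Schwarz inequality gives $h^2\le(2\sigma^2+h^2)t$. $\square$

## Appendix 2

**Proof of Proposition 2.1.** We describe the designs with unit regressors and prior $N(0,pI)$. Multiplying the regressors by $p^{1/2}$ and dividing $\beta$ by $p^{1/2}$ gives the stated form. Group $j$ consists of $m$ observations at the $j$th basis vector $\mathbf e_j$, with mean response $\bar y_j$ and mean error $\bar\epsilon_j$.

For (a) and (b), take $\psi(z)=z+a\sin z$ with a small fixed $a>0$. Then $\gamma=1+ac_f$, where $c_f=\mathrm E\cos\epsilon_1$. As $a\to0$, $c_f\to e^{-1/2}$ and $\operatorname{var}(\epsilon_1)\to1$.

Variance and Fisher information are translation invariant and lower semicontinuous under weak convergence. To show failure it is therefore enough to prove that one of them is at most $1-c$ for the standardized posterior.

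(a) Use $p$ groups with $m=\lfloor\frac14\log p\rfloor$. Since $P(|\epsilon_1|\le0.1)>e^{-3}$, with probability tending to one some group has all its errors in $[-0.1,0.1]$. Let $j$ be the first such group.

The negative log-posterior $U$ of $\beta_j$ has $U''\ge(1-a)m$. With probability tending to one, its minimizer is within $0.11$ of $\beta_{0j}$. The posterior therefore concentrates on $|\beta_j-\beta_{0j}|\le0.15$, where $U''\ge m(1+a\cos\frac14)$. By the Brascamp–Lieb inequality $\operatorname{var}(\beta_j)\le\mathrm E(1/U'')$, the standardized variance is at most

$$\frac{1+ac_f}{1+a\cos\frac14}+o_p(1).$$

The fraction is less than one.

(b) Take $m=p$ and $p$ groups. Follow them by $m$ observations, called group $0$, at $x=\bar y/\|\bar y\|$, where $\bar y=(\bar y_1,\ldots,\bar y_p)^{\mathrm T}$. Then $A_n=m(I+xx^{\mathrm T})$, and the nominal variance of $t=x^{\mathrm T}\beta$ is $(2\gamma m)^{-1}$. Under $\beta_0=0$, $\|\bar y\|^2\to\operatorname{var}(\epsilon_1)$ in probability.

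Let $c_f+\zeta_j$ be the average of $\exp(\mathrm i\epsilon)$ over group $j$. Then $\max_j|\zeta_j|\to0$ in probability, and $\sum_{j=0}^p|\zeta_j|^2\le2$ with probability tending to one. On the latter event,

$$m^{-1}\nabla U_n(\beta)=\{1+(mp)^{-1}\}\beta-\bar y+x(t-\bar\epsilon_0)-a\,g(\beta),\qquad\|g(\beta)\|\le2\|\beta\|+3,$$

where $g$ collects the sine terms.

Write $\mathrm E_n$ for posterior expectation. Since $\nabla^2U_n\succeq(1-a)mI$, Lemma A.1 gives

$$(1-a)m\,\mathrm E_n\|\beta\|^2\le p+\|\nabla U_n(0)\|\,\mathrm E_n\|\beta\| .$$

So $\mathrm E_n\|\beta\|$ is at most an absolute constant, with probability tending to one. The identity $\mathrm E_n(x^{\mathrm T}\nabla U_n)=0$ now gives $\mathrm E_nt=\frac12\|\bar y\|+O(a)+o_p(1)$. For small $a$, this lies in $[\frac13,\frac23]$ with probability tending to one.

By (A.2) the posterior variance of $t$ tends to zero. Therefore

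$$m^{-1}\mathrm E_n(x^{\mathrm T}\nabla^2U_n\,x)\le\gamma+1+ac_f\,\mathrm E_n\cos t+o_p(1)\le2\gamma-ac_f(1-\cos\tfrac14)+o_p(1).$$

The Fisher information of the posterior of $t$ is at most $\mathrm E_n(x^{\mathrm T}\nabla U_n)^2=\mathrm E_n(x^{\mathrm T}\nabla^2U_n\,x)$. After standardization it is at most $1-c$.

(c) Take $m=n/p$ and first observe groups $2,\ldots,p$. Let $D_j$ be $m^{-1/2}$ times the sum of $\psi(y_i-\bar y_j)$ over group $j$. Put

$$z=(p-1)^{-1/2}\sum_{j\ge2}\operatorname{sign}(D_j)\,\mathbf e_j,$$

with $\operatorname{sign}(0)=1$. Then take $m$ observations at $(\mathbf e_1-z)/\sqrt2$, with mean error $\bar\epsilon_1$. Direct calculation gives $\lambda_n\ge m/4$, $(A_n^{-1})_{11}=3/m$ and

$$\hat\beta_1-\beta_{01}=\sum_{j\ge2}z_j\bar\epsilon_j+\sqrt2\,\bar\epsilon_1 .$$

The law of this difference does not depend on $\beta_0$.

By (A1), $D_j=m^{-1/2}\sum\{\psi(\epsilon_i)-\gamma\epsilon_i\}+o_p(1)$, the sum being over group $j$. So $(D_j,m^{1/2}\bar\epsilon_j)$ is asymptotically bivariate normal with covariance $1-\gamma\operatorname{var}(\epsilon_1)$. This is negative, because the Cramér–Rao inequality is strict for non-normal $f$. By uniform integrability, $\mathrm E\{\operatorname{sign}(D_j)m^{1/2}\bar\epsilon_j\}\to-c$. The groups are independent, and Chebyshev's inequality completes the proof. $\square$

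## References

Ben-David, S., Pál, D. and Shalev-Shwartz, S. (2009) Agnostic online learning. In *Proc. 22nd Conference on Learning Theory*.

Bobkov, S.G. and Ledoux, M. (2000) From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, **10**, 1028–1052.

Bogachev, V.I. (1998) *Gaussian Measures*. Providence, RI: American Mathematical Society.

Bontemps, D. (2011) Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.*, **39**, 2557–2584.

Du, K., Nair, Y. and Janson, L. (2025) Bernstein–von Mises for adaptively collected data. arXiv:2511.06639.

Ghosal, S. (1999) Asymptotic normality of posterior distributions in high-dimensional linear models. *Bernoulli*, **5**, 315–331.

Hu, I. (1996) Strong consistency of Bayes estimates in stochastic regression models. *J. Multivariate Anal.*, **57**, 215–227.

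Katsevich, A. (2025) Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. *Inf. Inference*, **14**.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T.L. and Wei, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, **10**, 154–166.

Lattimore, T. (2023) A lower bound for linear and kernel regression with adaptive covariates. In *Proc. 36th Conference on Learning Theory*.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023) Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Nickl, R. and Wang, S. (2024) On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.*, **26**, 1031–1112.

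Novikoff, A.B.J. (1962) On convergence proofs on perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, **12**, 615–622.

Panov, M. and Spokoiny, V. (2015) Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.*, **10**, 665–710.

Rootzén, H. and Sternby, J. (1984) Consistency in least squares estimation: a Bayesian approach. *Automatica*, **20**, 471–475.

Rosa, P. (2026) Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

Sáenz, M. and Sur, P. (2026) Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026) Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Sternby, J. (1977) On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control*, **22**, 346–352.

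Tropp, J.A. (2011) Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, **16**, 262–270.

Woodroofe, M. (1989) Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.*, **17**, 1087–1102.

Zhang, T. (2002) Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.*, **2**, 527–550.
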